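\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\skal}[1]{\left\langle #1\right\rangle}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\begin{document}
\title{Fast and Accelerated Griffin-Lim algorithms:\\ The exact regions of global and local convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Fast and the Accelerated Griffin-Lim algorithm are inertial methods for recovering a signal from the magnitudes of a linear transform. Nenov, Nguyen, Balazs and Bo\c{t} gave sufficient conditions for their convergence, which exclude the parameters that work best in practice. We determine exactly the parameters for which the iterates always converge, and exactly those for which they converge near every local minimizer. No regularity assumption is needed. For the Fast Griffin-Lim algorithm the two conditions are $\alpha\le 1/2$ and $\alpha<1$. For every parameter choice between the two regions, including the customary $\alpha=0.99$, convergence fails on a nonempty open set of frames, signals and initial values, even with noiseless measurements.
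\end{abstract}

\section{Introduction}

In audio processing and in optics one often has to reconstruct a signal from the magnitudes of its transform coefficients. The Griffin-Lim algorithm (GLA) \cite{GLA} does this by alternating projections. The Fast Griffin-Lim algorithm (FGLA) \cite{FGLA} adds a momentum step of size $\alpha$, usually with $\alpha=0.99$. The Accelerated Griffin-Lim algorithm (AGLA) \cite{ICASSP,NNBB} has a second momentum parameter $\beta$ and a relaxation parameter $\gamma$.

Nenov, Nguyen, Balazs and Bo\c{t} \cite{NNBB} proved that the function values of AGLA converge in a certain parameter region, which for FGLA is $\alpha<1/2$. They obtained convergence of the iterates under the further assumption that only finitely many iterates have a non-unique projection. The best parameters in their experiments lie far outside this region, and we know of no larger region in the literature.

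This paper replaces their conditions by necessary and sufficient ones (Theorem \ref{thm:main}). We find the exact region of global convergence and prove convergence of the iterates in all of it, with no assumption on the projections. The region contains a part of its boundary, on which the usual sufficient decrease estimate is lost. We also find the exact region of local convergence, which contains all ten of the best parameter choices reported in \cite{NNBB}. Between the two regions we construct attracting cycles, so that no global guarantee can hold there even for generic data.

Without inertia, convergence of the iterates in Fourier phase retrieval was proved in \cite{PBES}; see also \cite{Noll}. General results on nonconvex inertial methods, such as \cite{BCL,JLL}, need a (locally) Lipschitz gradient, which our objective lacks. Several of our tools have earlier sources. The use of \L{}ojasiewicz inequalities follows \cite{AMA,AB}. Our energy identity comes from the frequency-domain view of momentum methods in \cite{LRP}. Cycles on regular polygons were used by Goujaud, Taylor and Dieuleveut \cite{GTD} for the heavy ball method on smooth strongly convex functions. For that class, Pasechnyuk-Vilensky and Tak\'a\v{c} \cite{PT1,PT2} obtained exact convergence criteria, also with two momentum parameters, and a comparison of an angle with half a rotation step, as in Section \ref{sec:counter}, appears in their work. To make the cycles attracting we combine pole placement from control theory \cite{Sontag} with the idea of Franks \cite{Franks} of changing derivatives along an orbit while keeping the orbit.

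\section{The Phase Retrieval Problem}

Let $T\in\C^{M\times L}$ have full column rank and let $s\in[0,+\infty)^M$. The task is to minimize $\norm{|Tx|-s}$ over $x\in\C^L$, where $|\cdot|$ acts entrywise. We use the real inner product $\skal{c,c'}=\operatorname{Re}\sum_i c_i\overline{c'_i}$ and write $\e_i$ for the standard basis vectors. As in \cite{FGLA,NNBB}, put
\[
C_1=T\C^L,\qquad C_2=\{u\in\C^M:|u|=s\},\qquad f(c)=\tfrac12d_{C_2}^2(c)=\tfrac12\norm{|c|-s}^2\quad(c\in C_1).
\]
The problem is then to minimize $f$ on $C_1$.

Let $P=P_{C_1}$ be the orthogonal projection onto $C_1$. The set of points of $C_2$ nearest to $c$ is
\begin{equation}\label{eq:proj}
\overline P_{C_2}(c)=\{u\in C_2: s_ic_i=|c_i|u_i\text{ for all }i\}.
\end{equation}
It is a singleton unless $c$ lies in $D=\{c: c_i=0<s_i\text{ for some }i\}$. The algorithms use the element $P_{C_2}(c)$ whose $i$th entry is $s_i$ whenever $c_i=0$. We call $c$ \emph{stationary} if $c=Pu$ for some $u\in\overline P_{C_2}(c)$, compare \cite[Proposition 2.1]{Wald}. Outside $D$ this means $c=P(P_{C_2}(c))$, or equivalently that $c$ is a critical point of $f$.

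\section{The Algorithms}

Throughout, $\alpha,\beta\ge0$ and $\gamma>0$. The following method is FGLA if $\gamma=1$, and GLA if in addition $\alpha=0$.

\begin{algorithm}[H]
\caption{Accelerated Griffin-Lim algorithm \cite{NNBB}}
\begin{algorithmic}
\STATE Choose $c_0\in\C^M$ and $t_0,d_0\in C_1$. For $n=1,2,\dots$ set
\STATE \quad $t_n=(1-\gamma)d_{n-1}+\gamma P(P_{C_2}(c_{n-1}))$
\STATE \quad $c_n=t_n+\alpha(t_n-t_{n-1})$
\STATE \quad $d_n=t_n+\beta(t_n-t_{n-1})$
\end{algorithmic}
\end{algorithm}

We call the generated sequences a \emph{run}. A local minimizer $\bar c$ of $f$ is called \emph{stable} if, for every $r>0$, all runs with $c_0,t_0,d_0$ close enough to $\bar c$ satisfy $\sup_n\norm{c_n-\bar c}\le r$ and have a convergent sequence $(c_n)$. Define
\[
b=(1-\gamma)\beta,\qquad \mu=b+\gamma\alpha,\qquad
\sigma=\frac{2(1-\mu)}{\gamma},\qquad \tau=\frac{2-\gamma+2b}{\gamma}.
\]

\begin{thm}\label{thm:main}
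The following statements hold.
\begin{enumerate}
\item[(i)] The sequence $(c_n)$ converges for all $T$, all $s$ and all initial values if and only if $\tau>0$ and $\sigma\ge1$, that is,
\begin{equation}\label{eq:global}
2\beta(\gamma-1)<2-\gamma\quad\text{and}\quad\alpha\le\frac{1+(\gamma-1)\beta}{\gamma}-\frac12 .
\end{equation}
The limit is then stationary.
\item[(ii)] Every local minimizer is stable, for all $T$ and $s$, if and only if $\tau>0$ and $\sigma>0$, that is,
\begin{equation}\label{eq:local}
2\beta(\gamma-1)<2-\gamma\quad\text{and}\quad\alpha<\frac{1+(\gamma-1)\beta}{\gamma}.
\end{equation}
\item[(iii)] Suppose that \eqref{eq:local} holds and \eqref{eq:global} fails. Then there are an injective $T_0\in\C^{M\times L}$ with $M\ge4L$ and a signal $x^*$ with the following property. For every $(T,s)$ near $(T_0,|T_0x^*|)$ there is a nonempty open subset of $\C^M\times C_1\times C_1$ of initial values for which not even $(|c_n|)$ converges. If $\gamma=1$, this set can be chosen to contain a point with $c_0=t_0=d_0$.
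\end{enumerate}
\end{thm}

Sufficiency is proved in Sections \ref{sec:values} and \ref{sec:iterates}, and the rest in Section \ref{sec:counter}. For $\gamma\le1$ the hypothesis of \cite[Theorem IV.1]{NNBB} is \eqref{eq:global} with strict inequalities. For $\gamma>1$ that theorem requires $\alpha<(2\beta(\gamma-1)+\gamma)^{-1}-1/2$. As an example, the best choice found in \cite{NNBB} is $(\alpha,\beta,\gamma)=(1.05,1.35,1.25)$. For these $\beta$ and $\gamma$ the earlier bound on $\alpha$ is below $0.02$, while \eqref{eq:global} reads $\alpha\le0.57$ and \eqref{eq:local} reads $\alpha<1.07$. All ten choices in \cite[Table II]{NNBB} have $\tau\ge0.04$ and $0.015\le\sigma\le0.18$, so both (ii) and (iii) apply to them.

For the proofs we write, for $n\ge1$,
\[
u_n=P_{C_2}(c_n),\quad y_n=Pu_n,\quad g_n=c_n-y_n,\quad v_n=t_n-t_{n-1},\quad w_n=c_{n+1}-c_n,\quad \Delta u_n=u_{n+1}-u_n,
\]
and $c_{n,i}$ for the $i$th entry of $c_n$. Eliminating $d_n$ gives
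\begin{equation}\label{eq:rec}
t_{n+1}-(1-\gamma+b)t_n+bt_{n-1}=\gamma y_n,\qquad c_n=(1+\alpha)t_n-\alpha t_{n-1}.
\end{equation}
Conversely, a sequence $(t_n)_{n\ge-1}$ in $C_1$ that satisfies \eqref{eq:rec} for $n\ge0$ defines a run with $d_0=t_0+\beta(t_0-t_{-1})$. From \eqref{eq:rec} we obtain
\begin{equation}\label{eq:gw}
g_n=-\frac\sigma2v_n-\frac{v_{n+1}-v_n}{\gamma},\qquad w_n=(1+\alpha)v_{n+1}-\alpha v_n,\qquad P\Delta u_n=w_n+g_n-g_{n+1}.
\end{equation}
The polynomials associated with \eqref{eq:rec} are
\begin{equation}\label{eq:poly}
\chi(z)=z^2-(1-\gamma+b)z+b,\qquad\nu(z)=\gamma((1+\alpha)z-\alpha),\qquad\chi(z)-\nu(z)=(z-1)(z-\mu).
\end{equation}
Since $\chi(1)=\gamma$ and $\chi(-1)=\gamma\tau$, both roots of $\chi$ lie in the open unit disc if and only if $\tau>0$ and $b<1$. In that case every run is bounded, because $\norm{y_n}\le\norm s$. This applies whenever $\sigma,\tau>0$, and then $-1<b\le\mu<1$.

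We write $A\lesssim B$ for $A=O(B)$. Implied constants never depend on $n$.

\section{Convergence of the function values}\label{sec:values}

Fix $\epsilon\in(0,1]$ and put $R_n=\skal{\Delta u_n,(1+\epsilon)c_{n+1}+(1-\epsilon)c_n}$. By \eqref{eq:proj},
\begin{equation}\label{eq:R}
R_n=\sum_{i:\,s_i>0}\frac{(1+\epsilon)|c_{n+1,i}|-(1-\epsilon)|c_{n,i}|}{2s_i}\,|\Delta u_{n,i}|^2 .
\end{equation}
For $\epsilon=1$ we always have $R_n\ge0$. For $\epsilon<1$ this remains true as long as no magnitude drops too quickly. The first case will give the global result and the second the local one.

\begin{thm}\label{thm:energy}
Let $\tau>0$ and $0<\epsilon\le\min\{1,\sigma\}$.
\begin{enumerate}
\item[(i)] There is a form $q(x,y)=q_1\norm x^2+q_2\skal{x,y}+q_3\norm y^2$, depending only on $\alpha,\beta,\gamma,\epsilon$, such that along every solution of \eqref{eq:rec} in $C_1$ the energy $E_n=2f(c_n)+q(v_n,v_{n+1})$ satisfies
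\begin{equation}\label{eq:energy}
E_n-E_{n+1}=R_n+K_1\norm{v_{n+1}+v_n}^2+K_2\norm{v_{n+1}-v_n}^2+K_3\norm{v_{n+2}-v_n}^2
\end{equation}
for $n\ge1$, where $K_1=\frac{\sigma-\epsilon}4\ge0$, $K_2=\frac{\epsilon\tau(1+2\alpha)}4>0$ and $K_3=\frac{\alpha(1-\epsilon)}{2\gamma}\ge0$.
\item[(ii)] If $R_n\ge0$ for all large $n$, then $v_n\to0$, the values $f(c_n)$ converge to some $f^*$, $E_n\to2f^*$, and all cluster points of $(c_n)$ are stationary.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Since $2f(c_n)=\norm{c_n}^2-2\skal{u_n,c_n}+\norm s^2$ and $w_n\in C_1$,
\[
2f(c_n)-2f(c_{n+1})=2\skal{\Delta u_n,c_{n+1}}-\skal{2g_n+w_n,w_n}.
\]
The first term on the right equals $R_n+(1-\epsilon)\skal{P\Delta u_n,w_n}$. Thus \eqref{eq:gw} gives
\[
2f(c_n)-2f(c_{n+1})=R_n+Q,\qquad Q=-\skal{(1+\epsilon)g_n+(1-\epsilon)g_{n+1}+\epsilon w_n,\,w_n}.
\]
Use \eqref{eq:gw} to regard $Q$ as a quadratic form in $(x_0,x_1,x_2)=(v_n,v_{n+1},v_{n+2})$. The coefficient of $\skal{x_0,x_2}$ is $-2K_3$. The value at $(x,x,x)$ is $4K_1\norm x^2$. The value at $(x,-x,x)$ is $4K_2\norm x^2$, because $4/\gamma-\sigma-(1+2\alpha)=\tau$. The sum of the last three terms of \eqref{eq:energy} has the same three properties. Subtracting it from $Q$ therefore leaves
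\[
a_0\norm{x_0}^2+a_1\norm{x_1}^2+a_2\norm{x_2}^2+a_3\skal{x_0,x_1}+a_4\skal{x_1,x_2}
\]
with $a_0+a_1+a_2=a_3+a_4=0$. This equals $q(x_1,x_2)-q(x_0,x_1)$ for $(q_1,q_2,q_3)=(-a_0,-a_3,a_2)$, which proves \eqref{eq:energy}.

(ii) The run is bounded, so $(E_n)$ is bounded and eventually nonincreasing. Hence it converges, and $v_{n+1}-v_n\to0$. For fixed $N$ we get $t_{n+N}-t_n=Nv_n+o(1)$, so that $\limsup_n\norm{v_n}\le\frac2N\sup_k\norm{t_k}$. Thus $v_n\to0$, and consequently $E_n-2f(c_n)\to0$ and $c_n-Pu_n\to0$. Stationarity follows because $C_2$ is compact and the relation \eqref{eq:proj} is closed.
\end{proof}

In \cite[Theorem IV.1(ii)]{NNBB} the equation $c^*=P(P_{C_2}(c^*))$ is stated for all cluster points. On $D$ it has to be read in the set-valued sense used here. Indeed, let $C_1=(1,1,1)^\perp$, $s=(1,1,3)$ and $(\alpha,\beta,\gamma)=(\frac14,\frac16,\frac12)$. Then $t_n=c^*+3^{-n}(-2,1,1)$ with $c^*=(0,2,-2)$ defines a run, but $P(P_{C_2}(c^*))=\frac43(1,1,-2)$.

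\section{Convergence of the iterates}\label{sec:iterates}

We need a \L{}ojasiewicz inequality that is valid on $D$ and that tolerates large errors in those entries of $u$ where $c$ is small. It is proved in the appendix, as is the standard lemma after it.

\begin{prop}\label{prop:loj}
For $\rho>0$ and $f^*\in\R$ there are $\theta\in[\frac34,1)$ and $\eta,\Gamma>0$ such that
\begin{equation}\label{eq:loj}
|f(c)-f^*|^{2\theta}\le\Gamma\Big(\norm{c-P(u+a)}^2+\sum_i|c_i||a_i|^2\Big)
\end{equation}
for all $c\in C_1$, $u\in\overline P_{C_2}(c)$ and $a\in\C^M$ with $\norm c,\norm a\le\rho$ and $|f(c)-f^*|\le\eta$.
\end{prop}

\begin{lem}\label{lem:seq}
Let $N\ge1$ and $\theta\in(\frac12,1)$. Suppose that $F_n\to0$ and that, for large $n$, $(F_n)$ is nonincreasing and $F_{n+N}^{2\theta}\lesssim F_n-F_{n+N}$. Then $\sum_{k\ge n}\sqrt{F_k-F_{k+1}}=O(n^{-(1-\theta)/(2\theta-1)})$.
\end{lem}

Put $h_n^2=\norm{v_n}^2+\norm{v_{n+1}}^2$. By \eqref{eq:gw}, $\norm{g_n}+\norm{w_n}\lesssim h_n$. If $\epsilon<\sigma$, then \eqref{eq:energy} gives, with $\kappa=2\min\{K_1,K_2\}>0$,
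\begin{equation}\label{eq:descent}
E_n-E_{n+1}\ge\kappa h_n^2\qquad\text{whenever }R_n\ge0.
\end{equation}

\begin{thm}\label{thm:strict}
Let $\tau>0$, $\epsilon\in(0,1]$ and $\epsilon<\sigma$. If $R_n\ge0$ for all large $n$, then $\sum_n\norm{w_n}<\infty$, and $\norm{c_n-c^*}=O(n^{-p})$ for a stationary point $c^*$ and some $p>0$. In particular, this holds for every run if $\tau>0$ and $\sigma>1$.
\end{thm}

\begin{proof}
Let $F_n=E_n-2f^*$. For large $n$, Proposition \ref{prop:loj} with $a=0$ gives $0\le F_n\lesssim\norm{g_n}^{1/\theta}+h_n^2\lesssim h_n^{1/\theta}$. By \eqref{eq:descent}, $F_{n+1}^{2\theta}\le F_n^{2\theta}\lesssim F_n-F_{n+1}$ and $\norm{w_n}\lesssim\sqrt{F_n-F_{n+1}}$. Now apply Lemma \ref{lem:seq}. For the last claim take $\epsilon=1$.
\end{proof}

On the boundary $\sigma=1$ we must take $\epsilon=1$, and then $K_1=0$. The quadratic terms in \eqref{eq:energy} control only the change of the velocity. The velocity itself has to be recovered from $R_n$, whose weights degenerate near $D$.

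\begin{thm}\label{thm:boundary}
If $\tau>0$ and $\sigma=1$, then $(c_n)$ converges to a stationary point for every run.
\end{thm}

\begin{proof}
Take $\epsilon=1$, $N=M+2$, $F_n=E_n-2f^*$ and $\delta_n=\sqrt{F_n-F_{n+N}}$. By \eqref{eq:energy}, $v_j=v_n+O(\delta_n)$ for $n\le j\le n+N$. Together with \eqref{eq:gw} and \eqref{eq:R} this shows, for $n\le j\le n+M$, that
\begin{gather}
w_j=v_n+O(\delta_n),\qquad g_{j+1}=-\tfrac12v_n+O(\delta_n),\qquad P\Delta u_j=v_n+O(\delta_n),\label{eq:window}\\
\sum_i|c_{j+1,i}||\Delta u_{j,i}|^2\lesssim\delta_n^2.\label{eq:weights}
\end{gather}
For $I\subseteq\{1,\dots,M\}$ let $\Pi_I$ be the orthogonal projection onto $W_I=\{z\in C_1:z_i=0\text{ for }i\in I\}$. All norms on $C_1/W_I$ are equivalent, and there are finitely many sets $I$. Hence there is $\kappa_0>0$ such that
\begin{equation}\label{eq:subspace}
2\kappa_0\norm{v-\Pi_Iv}\le\max_{i\in I}|v_i|\qquad\text{for all }I\text{ and all }v\in C_1,
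\end{equation}
where the empty maximum is zero.

\emph{Step 1: $\norm{v_n}^3\lesssim\delta_n^2$.} Write $h=\norm{v_n}$. As $h$ is bounded, the claim is clear when $h$ is at most a fixed multiple of $\delta_n$. We may therefore assume that $h>0$ and that the errors in \eqref{eq:window} are at most $\min\{\kappa_0/2,1/4\}h$. Let $I=\{i:|v_{n,i}|\le\kappa_0h\}$ and $z=\Pi_Iv_n$. Then $\norm z\le h$, and $\norm{z-v_n}\le h/2$ by \eqref{eq:subspace}.

Let $i\notin I$. By the first formula in \eqref{eq:window}, the $M+1$ numbers $c_{j+1,i}$, $n\le j\le n+M$, have mutual distances at least $\kappa_0h/2$. So at most one of them has modulus below $\kappa_0h/4$. As there are at most $M$ such indices $i$, some $j$ satisfies $|c_{j+1,i}|\ge\kappa_0h/4$ for all $i\notin I$. For this $j$, \eqref{eq:window} and \eqref{eq:weights} give
\[
\frac{h^2}4\le\skal{z,P\Delta u_j}=\skal{z,\Delta u_j}\le h\Big(\sum_{i\notin I}|\Delta u_{j,i}|^2\Big)^{1/2}\lesssim h^{1/2}\delta_n,
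\]
which is the claim.

\emph{Step 2: $\sum_n\delta_n<\infty$.} For large $n$ apply Proposition \ref{prop:loj} with $c=c_{n+1}$, $u=u_{n+1}$ and $a=-\frac12\Delta u_n$. By \eqref{eq:window} the velocity cancels:
\[
c-P(u+a)=g_{n+1}+\tfrac12P\Delta u_n=O(\delta_n).
\]
With \eqref{eq:weights} we get $|f(c_{n+1})-f^*|\lesssim\delta_n^{1/\theta}$. By Step 1 and $\theta\ge3/4$, also $|q(v_{n+1},v_{n+2})|\lesssim\delta_n^{4/3}\lesssim\delta_n^{1/\theta}$. Hence $F_{n+N}^{2\theta}\le F_{n+1}^{2\theta}\lesssim F_n-F_{n+N}$. The claim follows from Lemma \ref{lem:seq}, since $\delta_n\le\sum_{k=n}^{n+N-1}\sqrt{F_k-F_{k+1}}$.

\emph{Step 3: convergence.} Choose a cluster point $c^*$ with the smallest number of zero entries, and let $I=\{i:c_i^*=0\}$. Suppose that $c_n\not\to c^*$. Choose $r>0$ so small that $\norm{c_n-c^*}>r$ infinitely often and $|c_i^*|\ge3r$ for $i\notin I$. If $\norm{c_{n+1}-c^*}\le2r$, then \eqref{eq:weights} gives $|\Delta u_{n,i}|\lesssim\delta_n$ for $i\notin I$. Since $\Pi_IP=\Pi_I$ and $\Pi_I\e_i=0$ for $i\in I$, for such $n$ we have
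\begin{equation}\label{eq:tangent}
\norm{\Pi_Iw_n}\le\norm{\Pi_I\Delta u_n}+O(\delta_n)\lesssim\delta_n .
\end{equation}
Let $c_{n_k}\to c^*$, and let $m_k>n_k$ be the first index with $\norm{c_{m_k}-c^*}>r$. As $w_n\to0$, a subsequence of $(c_{m_k})$ converges to a point $c'$ with $\norm{c'-c^*}=r$. This cluster point has no zero entry outside $I$, so the choice of $c^*$ forces $c'\in W_I$. Summing \eqref{eq:tangent} over $n_k\le n<m_k$ yields
\[
r=\norm{\Pi_I(c'-c^*)}\lesssim\lim_{k\to\infty}\sum_{n\ge n_k}\delta_n=0,
\]
a contradiction. The limit is stationary by Theorem \ref{thm:energy}.
\end{proof}

The next theorem allows inconsistent measurements and degenerate minimizers.

\begin{thm}\label{thm:local}
If $\sigma,\tau>0$, then every local minimizer $\bar c$ of $f$ is stable. Runs that start close enough to $\bar c$ have finite length, and their limits are local minimizers with value $f(\bar c)$.
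\end{thm}

\begin{proof}
For $u\in\overline P_{C_2}(\bar c)$, the function $\frac12\norm{\cdot-u}^2$ majorizes $f$ and agrees with it at $\bar c$. It therefore has a local minimum on $C_1$ at $\bar c$, so $Pu=\bar c$. If $\bar c_i=0<s_i$, we may change the sign of $u_i$ and conclude that $P\e_i=0$, so the $i$th entry vanishes on all of $C_1$. Hence $P\circ P_{C_2}$ is continuous at $\bar c$ and fixes $\bar c$.

Fix $0<\epsilon<\min\{1,\sigma\}$ and put $f^*=f(\bar c)$, $F_n=E_n-2f^*$. Every sufficiently small closed ball $B\subset C_1$ around $\bar c$ has the following properties: $f\ge f^*$ on a neighbourhood of $B$ and on $P(P_{C_2}(B))$; inequality \eqref{eq:loj} with $a=0$ holds on $B$; and, by \eqref{eq:R}, $R_n\ge0$ whenever $c_n,c_{n+1}\in B$.

We claim that
\begin{equation}\label{eq:positive}
F_n\ge\kappa h_n^2\qquad\text{if }c_n\in B,\ n\ge1.
\end{equation}
By Pythagoras' theorem, $2f^*\le2f(y_n)\le\norm{y_n-u_n}^2=2f(c_n)-\norm{g_n}^2$. Hence $F_n\ge\norm{g_n}^2+q(v_n,v_{n+1})$. Now solve \eqref{eq:rec} for the data $s=0$, starting from $t'_1=g_n-\alpha v_n$ and $t'_0=t'_1-v_n$, and mark its quantities by a prime. Then $g'_1=c'_1=g_n$ and $v'_1=v_n$, so $v'_2=v_{n+1}$ by \eqref{eq:gw}. Thus $F_n\ge E'_1$. All $R'_k$ vanish, and $E'_k\to0$ because the roots of $\chi$ lie in the open unit disc. So \eqref{eq:descent} gives $E'_1\ge\kappa h_n^2$, which proves \eqref{eq:positive}.

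As the initial values tend to $\bar c$, we have $c_1\to\bar c$ and $F_1\to0$. Assume $F_1\le\kappa$ and $c_1,\dots,c_n\in B$. For $j\le n$ we have $\kappa h_j^2\le F_j\le F_1$, so $h_j\le1$, and \eqref{eq:loj} gives $F_j^\theta\lesssim h_j$. If $j<n$ and $h_j>0$, concavity and \eqref{eq:descent} yield
\[
F_j^{1-\theta}-F_{j+1}^{1-\theta}\ge(1-\theta)F_j^{-\theta}\kappa h_j^2\gtrsim h_j .
\]
Therefore $\norm{c_{n+1}-c_1}\lesssim\sum_{j\le n}h_j\lesssim F_1^{1-\theta}+F_1^{1/2}$, with constants independent of the run. By induction, runs that start close enough to $\bar c$ stay in $B$. By Theorem \ref{thm:strict} they have finite length and a stationary limit $c^*\in B$. Finally \eqref{eq:loj} gives $f(c^*)=f^*$, so $c^*$ is a local minimizer.
\end{proof}

For FGLA we have $\tau=1$ and $\sigma=2(1-\alpha)$. The three theorems and \eqref{eq:R} then give the following.

\begin{cor}\label{cor:fgla}
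Every run of FGLA converges if $\alpha\le1/2$. If $1/2<\alpha<1$, then all local minimizers are stable, and a run converges provided that, for some $\rho>\frac{2\alpha-1}{3-2\alpha}$,
\[
|c_{n+1,i}|\ge\rho\,|c_{n,i}|\qquad\text{for all large }n\text{ and all }i\text{ with }s_i>0 .
\]
In particular, every run with $f(c_n)\to0$ converges.
\end{cor}

Thus FGLA with $\alpha=0.99$ can fail to converge only if, infinitely often, some coefficient loses more than $3.9\%$ of its magnitude in a single step.

\section{Counterexamples}\label{sec:counter}

Put $\Lambda=\chi/\nu$. By \eqref{eq:poly},
\begin{equation}\label{eq:Lambda}
\Lambda(e^{\ii\omega})=1+\ii\sigma\omega/2+O(\omega^2)\qquad(\omega\to0).
\end{equation}
Parameters outside \eqref{eq:local} are handled by diagonal examples, which are given in the appendix.

\begin{prop}\label{prop:easy}
If $\tau\le0$ or $\sigma\le0$, then some problem has a global minimizer that is not stable. If $\tau\le0$ or $\sigma<0$, then some run does not converge.
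\end{prop}

It remains to treat $\tau>0$ and $0\le\sigma<1$. If $T^*T=I$, we identify $C_1$ with $\C^L$ through $T$. Outside $D$, the map $P\circ P_{C_2}$ then becomes the gradient of $G(x)=\sum_is_i|(Tx)_i|$, and \eqref{eq:rec} holds with $y_n=\nabla G(c_n)$. In both constructions below we first choose $G$ and then find $T$ and $s$.

Let $K$ be a large integer, $\omega=\pi/K$, and let $U_0$ be the real $2\times2$ matrix of the rotation by $\omega$. For a nonzero $\ell\in\R^2$ with polar angle $\psi\in(-\omega/2,\omega/2)$ define
\[
\psi_k=\psi+\Big(k-\frac{K-1}2\Big)\omega,\qquad p_k=\norm\ell\sin\frac\omega2\begin{pmatrix}\cos\psi_k\\ \sin\psi_k\end{pmatrix},\qquad G_\ell(x)=\sum_{k=0}^{K-1}|p_k^\top x|\quad(x\in\C^2).
\]
The rotation $U_0$ permutes $p_0,\dots,p_{K-1}$ up to sign, and all $\cos\psi_k$ are positive. Summing a geometric series, we find
\begin{equation}\label{eq:polygon}
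G_\ell\circ U_0=G_\ell,\qquad\nabla G_\ell(\e_1)=\sum_kp_k=\ell .
\end{equation}
Let $\lambda=\Lambda(U_0)\e_1=(\operatorname{Re}\Lambda(e^{\ii\omega}),\operatorname{Im}\Lambda(e^{\ii\omega}))^\top$. By \eqref{eq:Lambda} its polar angle is $\sigma\omega/2+O(\omega^2)$. Since $0\le\sigma<1$, the function $G_\lambda$ is defined for all large $K$.

\begin{prop}\label{prop:cycle}
Let $0\le\sigma<1$ and let $K$ be large. Let $T$ be the $K$-point discrete Fourier transform of zero-padded signals of length two. Then AGLA has a nonconstant periodic run for the exact magnitudes $s$ of an impulse.
\end{prop}

\begin{proof}
Put
\begin{equation}\label{eq:cycle}
t_n=\gamma U_0^{n+1}\nu(U_0)^{-1}\e_1 .
\end{equation}
Then $c_n=U_0^n\e_1$, and the left side of the first equation in \eqref{eq:rec} is $\gamma U_0^n\lambda$. By \eqref{eq:polygon} this equals $\gamma\nabla G_\lambda(c_n)$. In the unitary coordinates $\xi_0=e^{\ii\psi_0}(x_1-\ii x_2)/\sqrt2$ and $\xi_1=e^{-\ii\psi_0}(x_1+\ii x_2)/\sqrt2$ we have
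\begin{equation}\label{eq:dft}
|p_k^\top x|=2^{-1/2}\norm{p_0}\,|\xi_0+e^{-2\pi\ii k/K}\xi_1| .
\end{equation}
So $G_\lambda$ belongs to the isometry $(T\xi)_k=K^{-1/2}(\xi_0+e^{-2\pi\ii k/K}\xi_1)$ and to a constant vector $s$.
\end{proof}

This completes the proof of Theorem \ref{thm:main}(i) and (ii). On the cycle,
\[
R_n=2\epsilon\lambda_1(1-\cos\omega)-2\lambda_2\sin\omega=(\epsilon-\sigma)\omega^2+O(\omega^3),
\]
so Theorem \ref{thm:strict} is false for every $\epsilon\in(\sigma,1]$.

The cycle need not attract complex initial values, because the curvature of $G_\lambda$ in the direction $\ii\e_2$ is of order $\log K$. We now add coordinates that act as a stabilizing feedback controller.

\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
We have $\tau>0$ and $0<\sigma<1$. Let $L=2+2K$ and define an orthogonal map of $\R^L=\R^2\times(\R^2)^K$ by
\[
U(x,\xi_1,\dots,\xi_K)=(U_0x,-\xi_K,\xi_1,\dots,\xi_{K-1}).
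\]
Then $U^K=-I$. We extend $U$ to $\C^L$ and regard $\lambda$, the vectors $p_k$ and the cycle \eqref{eq:cycle} as lying in the first factor.

\emph{Step 1: linearization.} We look for a finite family $\mathcal P\subset\R^L$, with $p^\top\e_1\ne0$ for all $p\in\mathcal P$, such that $G(x)=\sum_{p\in\mathcal P}|p^\top x|$ satisfies
\begin{equation}\label{eq:wanted}
G\circ U=G,\qquad\nabla G(\e_1)=\lambda .
\end{equation}
Let $\mathcal A:(t_{n-1},t_n)\mapsto(t_n,t_{n+1})$ be the map defined by \eqref{eq:rec} with $y_n=\nabla G(c_n)$. It commutes with $U$, acting on both components, and with global phase factors. The pair $X=(t_{-1},t_0)$ from \eqref{eq:cycle} is a fixed point of $U^{-1}\mathcal A$, and this map is smooth near $X$. The derivative of $\nabla G$ at $\e_1$ is
\[
x+\ii x'\mapsto\ii Hx'\quad(x,x'\in\R^L),\qquad H=\sum_{p\in\mathcal P}\frac{pp^\top}{|p^\top\e_1|}.
\]
So the derivative of $U^{-1}\mathcal A$ at $X$ preserves $\R^{2L}$ and $\ii\R^{2L}$. On the second space its characteristic polynomial is
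\begin{equation}\label{eq:char}
\det\begin{pmatrix}zU&-I\\ bI+\gamma\alpha H&\ zU-(1-\gamma+b)I-\gamma(1+\alpha)H\end{pmatrix}=\det\big(\chi(zU)-H\nu(zU)\big),
\end{equation}
and on the first it is $\det\chi(zU)$. Fix $r<1$ larger than $|\mu|$, than $z_0=\alpha/(1+\alpha)$, and than the moduli of the roots of $\chi$. Then $\det\chi(zU)$ has no zero in $|z|\ge r$. In this domain the zeros of \eqref{eq:char} are those of $\det(I-\Phi(zU)H)$, where
\[
\Phi(z)=\frac{\nu(z)}{\chi(z)}=\sum_{j\ge1}\phi_jz^{-j},\qquad\phi_1=\gamma(1+\alpha),\qquad\sum_jj|\phi_j|r^{-j}<\infty .
\]

\emph{Step 2: a stabilizing matrix.} In this step constants are independent of $K$. Let $H_0$ be the matrix $H$ belonging to $G_\lambda$. It is supported on the first factor and satisfies $H_0\e_1=\lambda$. Hence it equals $\operatorname{diag}(1,h)+O(1/K)$ there, where
\[
0\le h\le\norm\lambda\sin\frac\omega2\sum_k\frac1{\cos\psi_k}=O(\log K).
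\]
Here we used that $\frac\pi2-|\psi_k|\ge\omega\big(\min\{k,K-1-k\}+\frac{1-\sigma}4\big)$ for large $K$.

Polynomial division gives a monic linear polynomial $\pi_1$ and a polynomial $\pi_2$ of degree at most one with
\begin{equation}\label{eq:division}
z^3=\big(\chi(z)-(h+1)\nu(z)\big)\pi_1(z)-\phi_1\pi_2(z).
\end{equation}
Write $\pi_0(z)=(z-z_0)\pi_1(z)=z^2+a_1z+a_0$ and $\pi_2(z)=k_0+k_1z$, and put
\[
A=\frac1{\phi_1}\begin{pmatrix}0&1\\-a_0&-a_1\end{pmatrix},\quad B=\frac1{\phi_1}\begin{pmatrix}0\\1\end{pmatrix},\quad C=\begin{pmatrix}k_0&k_1\end{pmatrix},\quad
S=\begin{pmatrix}1&C&B^\top\\C^\top&mI&A^\top\\B&A&mI\end{pmatrix}.
\]
Then $\det(zI-\phi_1A)=\pi_0(z)$ and $C(zI-\phi_1A)^{-1}\phi_1B=\pi_2(z)/\pi_0(z)$. The entries of $A,B,C$ are $O(\log^2K)$, so the $5\times5$ matrix $S$ is positive definite for some $m=O(\log^4K)$. We let $S$ act on the coordinates $(x_2,\xi_1,\xi_2)$ and extend it by zero.

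We claim that, for $H=H_0+S$ and large $K$, the polynomial \eqref{eq:char} has exactly one zero in $|z|\ge r$, counted with multiplicity, and none on $|z|=r$. Since $H$ is supported on the six coordinates $(x_1,x_2,\xi_1,\xi_2)$, only the corresponding principal submatrix of $\Phi(zU)$ enters $\det(I-\Phi(zU)H)$. We have $\|U_0^{-j}-I\|\le j\omega$. The $(\xi_1,\xi_2)$-submatrix of $U^{-j}$ is $\left(\begin{smallmatrix}0&I\\0&0\end{smallmatrix}\right)$ for $j=1$ and zero for $2\le j\le K-2$. Up to errors $O(1/K)$, uniformly in $|z|\ge r$, the submatrices of $\Phi(zU)$ and $H$ are therefore
\[
\widehat\Phi(z)=\Phi(z)I_2\oplus\begin{pmatrix}0&\phi_1z^{-1}I\\0&0\end{pmatrix}\qquad\text{and}\qquad\widehat H=\operatorname{diag}(1,h,0,0,0,0)+S .
\]
The last two rows of $\widehat\Phi\widehat H$ vanish. A Schur complement, followed by \eqref{eq:poly}, \eqref{eq:division} and $\nu(z)=\phi_1(z-z_0)$, gives
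\begin{align*}
\det(I-\widehat\Phi\widehat H)&=(1-\Phi)\det\begin{pmatrix}1-(h+1)\Phi&-\Phi C\\-\phi_1B/z&I-\phi_1A/z\end{pmatrix}\\
&=(1-\Phi)\,\frac{(1-(h+1)\Phi)\pi_0-\Phi\pi_2}{z^2}=\frac{z(z-1)(z-\mu)(z-z_0)}{\chi(z)^2}.
\end{align*}
This function does not depend on $K$. Its only zero in $\{|z|\ge r\}\cup\{\infty\}$ is the simple zero $z=1$. It differs from $\det(I-\Phi(zU)H)$ by $O(K^{-1}\log^{24}K)$, uniformly on that set. Rouch\'e's theorem in the variable $1/z$ proves the claim. From now on such a $K$ is fixed.

\emph{Step 3: construction of $G$.} Choose an orthonormal basis $o_1,\dots,o_5$ of the range of $S$ in which no vector is orthogonal to $S^{1/2}\e_2$. Rescaling the vectors $S^{1/2}o_j$ gives
\[
S=\sum_{j=1}^5\kappa_j(\e_2+\zeta_j)(\e_2+\zeta_j)^\top,\qquad\kappa_j>0,\quad\zeta_j\perp\e_1,\e_2 .
\]
For small $\eta>0$ let $\mathcal P_\eta$ consist of the $20K$ vectors
\[
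\frac{\kappa_j\eta^2}2U^k(\e_2+\zeta_j\pm\eta^2\e_1),\qquad\frac{\kappa_j\eta^2}2U^k(\e_2-\zeta_j\pm\eta\e_1)\qquad(1\le j\le5,\ 0\le k<K).
\]
The map $U$ permutes them up to sign. We compute their contributions to $H$ and to $\nabla G(\e_1)=\sum_p\operatorname{sgn}(p^\top\e_1)p$.

For $k=0$, the vectors of the first kind contribute $S+O(\eta^4)$ to $H$, and those of the second kind contribute $O(\eta)$. Their contribution to the gradient is a multiple of $\e_1$. For $1\le k<K$ we have $p^\top\e_1=\frac12\kappa_j\eta^2(-\sin k\omega+O(\eta))<0$. These vectors contribute $O(\eta^2)$ to $H$, and the four with given $j,k$ contribute $-2\kappa_j\eta^2U^k\e_2$ to the gradient. The total contribution $\ell_\eta$ to the gradient thus lies in the first factor and is $O(\eta^2)$.

Let $\mathcal P$ consist of $\mathcal P_\eta$ and the $K$ vectors defining $G_{\lambda-\ell_\eta}$. Then \eqref{eq:wanted} holds exactly, and $H\to H_0+S$ as $\eta\to0$. For small $\eta$, the derivative of $U^{-1}\mathcal A$ at $X$ therefore has only one eigenvalue in $|z|\ge r$, and it is algebraically simple. By phase invariance it is the eigenvalue $1$, with eigenvector $\ii X$.

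\emph{Step 4: exact measurements.} Let $x^*$ maximize $G-\frac12\norm\cdot^2$ on $\C^L$. As $\eta\to0$ these points stay bounded, and their cluster points maximize $G_\lambda-\frac12\norm\cdot^2$. By \eqref{eq:dft} and the Cauchy--Schwarz inequality, $G_\lambda(x)/\norm x$ is maximal exactly when $x$ lies in the first factor and all $|p_k^\top x|$ are equal, that is, when $x$ is a multiple of $\e_1\pm\ii\e_2$. The cluster points are therefore such multiples, of a fixed positive length. Hence, for small $\eta$, the vectors $\operatorname{Re}x^*$ and $\operatorname{Im}x^*$ are linearly independent, and $|p^\top x^*|\gtrsim\norm p$ for $p\in\mathcal P$, uniformly in $\eta$.

Consider the real positive semidefinite matrix
\[
\Sigma=\sum_{p\in\mathcal P}\frac{pp^\top}{|p^\top x^*|}.
\]
Since $\Sigma x^*=\nabla G(x^*)=x^*$, it has the eigenvalue $1$ at least twice. It is also within $O(\eta^2)$ of a matrix of rank two, so all its other eigenvalues are $O(\eta^2)$. Fix $\eta$ so small that Step 3 applies and $\Sigma\preceq I$. Let the rows of $T_0$ be the vectors $p^\top/|p^\top x^*|^{1/2}$, $p\in\mathcal P$, followed by the rows of $(I-\Sigma)^{1/2}$. Then $T_0^*T_0=I$ and $M=21K+L\ge4L$. The entries of $s^0=|T_0x^*|$ are the numbers $|p^\top x^*|^{1/2}$ followed by zeros. Thus $\sum_is^0_i|(T_0x)_i|=G(x)$.

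\emph{Step 5: perturbation.} Global phase factors act freely near $X$. By Step 3, the map induced by $U^{-1}\mathcal A$ on the quotient manifold has a fixed point at which the derivative has spectral radius less than one. Preimages of small balls in an adapted norm give open neighbourhoods $\mathcal N$ of the circle $\{e^{\ii\vartheta}X:\vartheta\in\R\}$, arbitrarily close to it, such that
\begin{equation}\label{eq:trap}
\mathcal A(U^n\overline{\mathcal N})\subset U^{n+1}\mathcal N\qquad\text{for all }n .
\end{equation}
As $U^{2K}=I$, only finitely many compact sets occur here.

For $(T,s)$ near $(T_0,s^0)$, identify $C_1$ with $\C^L$ through the isometry $\widetilde T=T(T^*T)^{-1/2}$. The map $(T,s,c)\mapsto\widetilde T^*P_{C_2}(c)$ is continuous at each point $(T_0,s^0,T_0x)$ for which no $p^\top x$ vanishes. Indeed, the entries with $s_i^0>0$ have $c_i\ne0$, and the others contribute $O(s_i)$. By compactness, \eqref{eq:trap} remains true for the iteration map of every $(T,s)$ close enough to $(T_0,s^0)$. Likewise, all initial values close to those of the cycle give $(t_0,t_1)\in U\mathcal N$. For these runs $|c_n|$ stays close to $|T_0U^n\e_1|$ for all $n$. The latter sequence is periodic and nonconstant, as one sees from any of the $K$ rows coming from $G_{\lambda-\ell_\eta}$. So $(|c_n|)$ does not converge if the neighbourhoods are small.

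Finally let $\gamma=1$. Since $\sigma>0$, we may assume that $K$ was chosen so large that the polar angle of $\lambda$ lies in $(0,\omega)$. Then $\lambda=\rho_1\e_1+\rho_2U\e_1$ with $\rho_1,\rho_2>0$. For $(T_0,s^0)$, the start $c_0=t_0=d_0=\frac{1+\alpha}\alpha\rho_1\e_1$ gives $t_1=\lambda$, $c_1=(1+\alpha)\rho_2U\e_1$ and $t_2=U\lambda$. Hence $(t_1,t_2)=U^2X$. By the continuity just noted, nearby data and initial values give $(t_1,t_2)\in U^2\mathcal N$, and we conclude as before.
\end{proof}

For $M\ge4L-2$, a generic $T$ determines every signal from $|Tx|$ up to a global phase \cite{BCE}. The open set in Theorem \ref{thm:main}(iii) therefore contains noiseless problems with a unique solution in this sense.

\section{Conclusion}

Two numbers decide the convergence of AGLA. All runs converge exactly when $\tau>0$ and $\sigma\ge1$, and all local minimizers are stable exactly when $\tau>0$ and $\sigma>0$. The parameters preferred in practice satisfy the second condition and violate the first. They thus have a local guarantee, and no global guarantee for general frames is possible. Our counterexamples use specially chosen transforms and initial values. They do not decide whether a larger global region holds for a fixed transform, such as a short-time Fourier transform with a Gaussian window, or for zero-phase initialization.

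\appendix

\begin{proof}[Proof of Proposition \ref{prop:loj}]
We use three standard facts \cite{BCR,DM}. Sets defined by first-order formulas from semialgebraic sets are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection. Finally, if $z:(0,\eta)\to\R^d$ is bounded and semialgebraic, then for some integer $k\ge1$ the map $x\mapsto z(x^k)$ agrees for small $x>0$ with a map that is real analytic near $0$ (Puiseux's theorem).

The triples $(c,u,a)$ with $c\in C_1$, $u\in\overline P_{C_2}(c)$ and $\norm c,\norm a\le\rho$ form a compact semialgebraic set $Z$. Let $\Psi$ be the bracket on the right of \eqref{eq:loj}, which is continuous and semialgebraic on $Z$. The set of values of $|f(c)-f^*|$ on $Z$ either misses or contains an interval $(0,\eta]$. In the first case there is nothing to prove.

In the second case select, semialgebraically in $r\in(0,\eta)$, a minimizer of $\Psi$ on $Z\cap\{|f(c)-f^*|=r\}$. After substituting $r=x^k$ we obtain a curve $(c(x),u(x),a(x))$ that is analytic at $0$. We have $\skal{c-u,u'}=0$ along it: $|u_i|$ is constant, $c_i$ is a real multiple of $u_i$ if $s_i>0$, and $u_i'=0$ if $s_i=0$. Differentiating $f(c)=\frac12\norm{c-u}^2$ and using $c'\in C_1$ gives
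\[
kx^{k-1}=|\skal{c-u,c'}|=|\skal{c-P(u+a),c'}+\skal{a,c'}| .
\]
Each $c_i$ either vanishes identically or has a finite order $j\ge0$ at $0$. In all cases $|c_i'|^2\lesssim|c_i|/x$ as $x\downarrow0$; for $j\ge1$ this is the inequality $2j-2\ge j-1$. By Cauchy--Schwarz, $x^{2k-2}\lesssim\Psi/x$ along the curve. Thus $r^{2-1/k}\lesssim\Psi$ at the minimizer, and hence on the whole level set, for all small $r$. Take $\theta=\max\{\frac34,1-\frac1{2k}\}$ and decrease $\eta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:seq}]
We adapt the rate argument of \cite{AB}. We may assume that $F_n>0$ for large $n$. Put $a_k=F_{kN}$ and $m=2\theta-1$, and let $k$ be large. If $a_{k+1}\le a_k/2$, then $a_{k+1}^{-m}-a_k^{-m}\ge(2^m-1)a_k^{-m}\gtrsim1$. Otherwise
\[
a_{k+1}^{-m}-a_k^{-m}\ge m\,a_k^{-2\theta}(a_k-a_{k+1})\gtrsim(a_{k+1}/a_k)^{2\theta}\gtrsim1 .
\]
Hence $F_n=O(n^{-1/m})$. By Cauchy--Schwarz,
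\[
\sum_{n\le k<2n}\sqrt{F_k-F_{k+1}}\le\sqrt{nF_n}=O(n^{-(1-\theta)/m}).
\]
Adding these bounds for $n,2n,4n,\dots$ gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:easy}]
Suppose first that $\chi$ has a root $z$ with $|z|\ge1$, as it does if $\tau\le0$. Then $z\ne1$ and $\nu(z)\ne0$. For $T=I_2$ and $s=(1,0)$, the sequence $t_n=(1,\eta z^n)$ defines a run with $c_n=(1,\eta z^{n-1}\nu(z)/\gamma)$. It does not converge, and for small $\eta>0$ it starts arbitrarily close to the global minimizer $(1,0)$. This proves both claims in this case.

Now let both roots lie in the open unit disc, let $\sigma\le0$, and take $L=M=1$ and $T=s=1$.

Assume $\sigma<0$. The function $\Lambda$ has real coefficients, and its numerator and denominator have two zeros and one zero in the disc. So the continuous argument of $\Lambda(e^{\ii\omega})$ goes from $0$ to $\pi$ on $[0,\pi]$. By \eqref{eq:Lambda} it is negative for small $\omega>0$. Hence $\Lambda(z)>0$ for some $z=e^{\ii\omega}$ with $0<\omega<\pi$. Then $t_n=\gamma z^{n+1}/\chi(z)$ defines a run with $c_n=z^n/\Lambda(z)$ and $y_n=z^n$, which does not converge.

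It remains to show that the minimizer $1$ is not stable if $\sigma\le0$, that is, if $\mu\ge1$. Choose $r\in(0,1)$ such that $b+\gamma\alpha/|c|>0$ for $|c-1|\le r$. Start from $t_{-1}=1$ and $t_0=e^{\ii\eta}$ with small $\eta>0$. Suppose that $|c_n-1|\le r$ for all $n$ and $c_n\to c^*$. By \eqref{eq:rec}, $t_n\to c^*$ and $|c^*|=1$. Also by \eqref{eq:rec}, the numbers $J_n=\operatorname{Im}(t_n\overline{t_{n-1}})$ satisfy
\begin{equation}\label{eq:J}
J_{n+1}=\big(b+\gamma\alpha/|c_n|\big)J_n ,
\end{equation}
so they are all positive. The angles $\vartheta_n=\arg(t_n/t_{n-1})$ are therefore positive, and they are summable because $t_n\to c^*\ne0$. Multiplying \eqref{eq:rec} by $\overline{t_n}/|t_n|$ shows that, for large $n$, the numbers $x_n=|t_n|-1$ satisfy
\[
x_{n+1}-(1-\gamma+b)x_n+bx_{n-1}=O(\vartheta_n+\vartheta_{n+1}),\qquad|c_n|-1=O(|x_n|+|x_{n-1}|+\vartheta_n).
\]
Since the roots of $\chi$ lie in the open unit disc, $\sum_n|x_n|<\infty$, and hence $\sum_n\big||c_n|-1\big|<\infty$. The factors in \eqref{eq:J} are thus positive and differ from $\mu\ge1$ by a summable sequence. So $J_n\not\to0$, which contradicts $t_n\to c^*$.
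\end{proof}

\end{document}
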